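# A (2+ε)-approximation for unrelated machine scheduling with a renewable resource, under monotone work or bounded resource use

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization on unrelated parallel machines, where the processing time $p_{ijs}$ of job $j$ on machine $i$ depends on the number $s$ of units it receives of a renewable resource. At any time $k$ units are available. Grigoriev, Sviridenko and Uetz gave a 3.75-approximation algorithm for this problem. We give a $(2+\varepsilon)$-approximation algorithm, provided that the work $s\,p_{ijs}$ is non-decreasing in $s$ from some fixed value $s_0$ on. This covers the usual model of monotone work. It also covers arbitrary time-resource tradeoffs in which each job can use only a bounded number of units. Under the Almost-Exponential Time Hypothesis the factor 2 cannot be improved, even without the resource. For general instances we obtain the same makespan with a schedule that, at any time, respects the resource bound once two jobs are disregarded. We also show that the integrality gap of the time-aggregated linear programming relaxation tends to 2 when each job can use only a vanishing fraction of the resource. The main tool is an inequality that relates the probability that rounding overloads a machine to the freedom that remains for shifting its jobs in time.

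## 1. Introduction

In the problem $R||C_{\max}$, each of $n$ jobs has to be processed on one of $m$ machines, its processing time depends on the machine, and the last job should complete as early as possible. Lenstra, Shmoys and Tardos [15] gave a 2-approximation algorithm. Azar, Panigrahi and Vardi [3] recently proved that no smaller constant is possible under the Almost-Exponential Time Hypothesis (Almost-ETH).

A *nonrenewable* resource can be added to this problem at no loss. Shmoys and Tardos [17] obtain the factor 2 while respecting a budget, even if the budget can be spent on speeding up jobs.

Grigoriev, Sviridenko and Uetz [7] introduced the counterpart with a *renewable* resource, such as a pool of $k$ workers. A job runs faster if it is given more workers, and it returns them when it completes. They derived a 3.75-approximation algorithm and closed with two questions. The first is whether their relaxation, which has only one aggregate resource constraint, allows stronger results. The second is whether the resource makes the problem harder to approximate than $R||C_{\max}$.

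There is reason to expect that it does. The relaxation can lose a factor 2 because jobs must be assigned to machines integrally. It can also lose a factor 2 because the resource bound must hold at all times. In [7] the two losses are paid separately: a machine may be busy for twice the optimal makespan, and it waits for the resource on top of that. To reach the factor 2, the most heavily loaded machines can hardly wait at all.

We show that one factor 2 can pay for both losses. This determines the approximability of the problem, under Almost-ETH, whenever superlinear speedup is confined to a bounded number of resource units per job.

## 2. History, related work and results

The first guarantees for the problem were 6.83, by the authors of [7], and 4, by Kumar, Marathe, Parthasarathy and Srinivasan [13]. To our knowledge, the bound 3.75 of [7] is still the best published one for unrelated machines. When all resource requirements are small compared to $k$, the list scheduling argument of [7] gives a bound close to 3.

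*Related work.* For dedicated machines, Grigoriev and Uetz [8] gave a $(3+\varepsilon)$-approximation algorithm that also handles succinctly encoded tradeoffs. For identical machines, Kellerer [12] obtained $3.5+\varepsilon$, and Jansen, Maack and Rau [10] obtained an asymptotic approximation scheme. With identical machines and fixed resource requirements, Jansen and Rau [11] reached the optimal ratio $3/2+\varepsilon$.

The assumption that work does not decrease with the number of allocated units is standard for malleable, or moldable, jobs [9,16]. Fotakis, Matuschke and Papadigenopoulos [4] use it for unrelated machines. In their model a job occupies several machines, and there is no separate resource.

*Results and methodology.* Let $s_{\max}$ be the largest number of units from which any job benefits. We prove the following.

- If $s\,p_{ijs}$ is non-decreasing for $s\ge s_0$, there is a $(2+\varepsilon)$-approximation algorithm that runs in polynomial time for fixed $\varepsilon$ and $s_0$ (Theorem 3). In particular, this holds for monotone work, and for arbitrary tradeoffs with fixed $s_{\max}$. Both $k$ and $m$ are part of the input.
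- For every instance, and fixed $\varepsilon$, one can compute a schedule of length at most $2+\varepsilon$ times the optimum in which, at any time, all but two of the jobs in process together use at most $k$ units (Theorem 2).
- If $s_{\max}\le\varepsilon^4k$, the linear program of [7] can be rounded to a feasible schedule with a loss of $2+O(\varepsilon)$, in time polynomial in the input size and $1/\varepsilon$ (Theorem 1). The factor 2 is tight.

We do not obtain a feasible $(2+\varepsilon)$-approximate schedule for all instances. The remaining case is that $k$ is large and superlinear speedup persists up to a constant fraction of $k$.

Section 3 recalls the relaxation. Section 4 contains the main new argument. We define the *demand* of a set of jobs on one machine as the resource capacity that it needs when it is shifted and reflected at random within twice the target makespan. The demand of an overloaded machine can be much larger than its share of the aggregate resource constraint. We prove that, on average over the outcomes of a suitable rounding, it is not.

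Section 5 extends the rounding procedure of [7,13] to such nonlinear costs. Section 6 replaces the random shifts by deterministic ones. Sections 7 and 8 deal with jobs that use a large part of the resource, and Section 9 gives lower bounds.

Several ingredients are borrowed. Random delays go back to Leighton, Maggs and Rao [14]. The rounding of paths and cycles is that of Gandhi et al. [5], and the idea of cutting long cycles appears in Arora, Frieze and Kaplan [2]. Enumerating long jobs and packing short ones by patterns is standard for multiprocessor tasks [1]. Reducing the allocation of a monotone job is used in [9,16].

## 3. Problem definition and LP relaxation

Each job $j$ must be processed without interruption on one machine $i$, with a fixed amount $s\in\{0,\dots,k\}$ of the resource. This takes time $p_{ijs}$, where $p_{ij0}\ge\dots\ge p_{ijk}$ are positive integers. In a *schedule*, each machine processes at most one job at a time. The *usage* at time $t$ is the total amount held by the jobs then in process. A schedule is *feasible* if its usage never exceeds $k$. We write $C^{\mathrm{OPT}}$ for the smallest makespan of a feasible schedule.

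As in [7], the input lists the *breakpoints*, namely $s=0$ and all $s$ with $p_{ijs}<p_{ij,s-1}$. Any other amount can be lowered to a breakpoint without changing the processing time. The largest breakpoint is $s_{\max}$.

A *mode* is a triple $e=(i,j,s)$ where $s$ is a breakpoint. It has length $p_e=p_{ijs}$, amount $s_e=s$ and work $s_ep_e$. The modes of machine $i$ form the set $E_i$. For a set $S$ of modes, $p(S)$ is its total length, or *load*, and $W(S)$ is its total work. An *assignment* selects one mode for each job, and $S_i$ denotes the selected modes of machine $i$.

For an integer $s_0\ge1$, an instance is *$s_0$-monotone* if
$$s\,p_{ijs}\le s'\,p_{ijs'}\qquad\text{for all } i,j \text{ and } s_0\le s\le s'\le k .$$
Monotone work is the case $s_0=1$. Every instance is $s_0$-monotone for $s_0=\max\{1,s_{\max}\}$.

*The relaxation.* For a target makespan $C$, the relaxation of [7] asks for $x\ge0$ with

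$$\sum_{e\text{ mode of }j}x_e=1\qquad\text{for all jobs }j,\tag{1}$$
$$\sum_{e\in E_i}p_ex_e\le C\qquad\text{for all machines }i,\tag{2}$$
$$\sum_e s_ep_ex_e\le kC,\tag{3}$$
$$x_e=0\qquad\text{if }p_e>C.\tag{4}$$

Let $C^*$ be the least integer for which (1)–(4) has a solution, and $C^{\mathrm{IP}}$ the least integer for which it has an integral solution. Then $C^*\le C^{\mathrm{IP}}\le C^{\mathrm{OPT}}$, and $C^*$ can be found by binary search.

We assume that $1/\varepsilon$ is an integer and at least 10. It suffices to prove bounds of the form $2+O(\varepsilon)$. We rescale time whenever this is convenient.

## 4. The resource demand of a single machine

Let $S\subseteq E_i$ with $p(S)<2$. Call $\sigma$ *admissible* for $S$ if $0<\sigma\le\min\{1,2-p(S)\}$. For such $\sigma$, the following random schedule lies within $[0,2]$.

> **Algorithm SHIFT-AND-REFLECT.** Draw $U$ uniformly from $[0,\sigma)$. Starting at time $U$, process the jobs of $S$ without idle time, in order of non-increasing amounts. With probability $1/2$, reflect the schedule by $t\mapsto2-t$.

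For $y=1,\dots,k$, *layer* $y$ consists of the modes in $S$ with amount at least $y$. Let $w_y(S)$ be its total length, so that $W(S)=\sum_yw_y(S)$. Before the reflection, layer $y$ occupies the interval $[U,U+w_y(S))$. The usage of the machine at time $t$ is the number of layers that cover $t$.

**Lemma 1.** *Let $U$ be uniform on $[0,\sigma)$. Alternatively, let $U$ be uniform on the multiples of $\xi$ in $[0,\sigma)$, where $\sigma$ and $w$ are multiples of $\xi$. Reflect $[U,U+w)$ by $t\mapsto 2H-t$ with probability $1/2$. Then any given time is covered with probability at most*
$$\min\Big\{1,\ \max\Big\{\frac{\min\{w,\sigma\}}{2\sigma},\ \frac{\sigma+w-H}{\sigma}\Big\}\Big\}.$$

*Proof.* Let $q(t)=\Pr[t-w<U\le t]$. For both distributions,
$$\sigma q(t)\le\min\{w,\ \sigma,\ (\sigma+w-t)^+\}.$$
Time $t$ is covered with probability $(q(t)+q(2H-t))/2$. If one of the two terms is zero, the first expression in the maximum is an upper bound. If both are positive, then $\sigma(q(t)+q(2H-t))\le2(\sigma+w-H)$. □

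Let $g(\sigma,w)$ denote the bound of Lemma 1 for $H=1$. We define the *demand* of $S$ as
$$\Phi(S)=\min_{\sigma\text{ admissible}}\ \sum_{y=1}^k g(\sigma,w_y(S)),$$
with $\Phi(S)=\infty$ if $p(S)\ge2$. For the minimizing $\sigma$, the expected usage of SHIFT-AND-REFLECT is at most $\Phi(S)$ at every time.

The sum is continuous, piecewise linear and eventually constant as a function of $1/\sigma$. There are at most $|S|$ distinct nonempty layers. Hence the minimum exists and can be computed in polynomial time.

For $\sigma\le1$ and $w\le 1$ we have $(\sigma+w-1)/\sigma\le w$. Therefore
$$g(\sigma,w)\le w\qquad\text{whenever }\sigma\ge\tfrac12\text{ or }w\ge\tfrac12 .\tag{5}$$
In particular, $\Phi(S)\le W(S)$ if $p(S)\le3/2$. As the load approaches 2, however, the ratio $\Phi(S)/W(S)$ can be arbitrarily large.

Call a random set $S$ *steady* if any two of its outcomes $S',S''$ satisfy $|S'\setminus S''|\le1$. Here an outcome is a value taken with positive probability.

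**Lemma 2.** *Let $S$ be a steady random set of modes, each of length at most 1, with $\mathbb E\,p(S)\le1$. Then every outcome has load less than 2, and*
$$\mathbb E\,\Phi(S)\le\mathbb E\,W(S).$$

*Proof.* Let $1-d$ be the smallest load of an outcome, and put $X=p(S)-(1-d)$. Then $\mathbb EX\le d$, and steadiness gives $0\le X\le1$. If an outcome has $p(S)>1$, then $d>0$ and $X>d$ for this outcome, and
$$(2-p(S))\,X=d+(1-X)(X-d)\ge d .$$
Thus $p(S)<2$ and $1/(2-p(S))\le X/d$. It follows that
$$\mathbb E\Big[\frac{\mathbf 1\{p(S)>1\}}{2-p(S)}\Big]\le1.\tag{6}$$

Call an outcome *light* if $p(S)\le1$, *heavy* if $p(S)>3/2$, and *medium* otherwise. If no outcome is heavy, we are done by (5). Otherwise, let $\alpha$ and $\zeta$ be the probabilities of a light and of a heavy outcome, and let $\rho$ be the contribution of the heavy outcomes to (6). The medium outcomes contribute at least $1-\alpha-\zeta$ to (6). Hence
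$$2\zeta<\rho\le\alpha+\zeta ,\tag{7}$$
and in particular $\alpha>\zeta$. We choose the admissible values
$$\sigma(S)=\begin{cases}\alpha/(\alpha+\zeta)&\text{if $S$ is light,}\\ 1/2&\text{if $S$ is medium,}\\ 2-p(S)&\text{if $S$ is heavy.}\end{cases}$$

Fix $y$, and write $w(S)=w_y(S)$ and $\Delta(S)=g(\sigma(S),w(S))-w(S)$. It suffices to show $\mathbb E\Delta\le0$. By (5), $\Delta$ can be positive only for heavy outcomes with $w(S)<1/2$. Call these *critical*, and assume that one exists.

Let $S$ be critical and $S'$ light. Their loads differ by more than $1/2$. By steadiness, $S\setminus S'$ is therefore a single mode of length more than $1/2$, and $p(S'\setminus S)<1/2$. That single mode is not in layer $y$, because $w(S)<1/2$. Consequently
$$w(S)\le w(S')<w(S)+\tfrac12<1 .$$
Since $\sigma(S)<1/2$, the definition of $g$ yields
$$\Delta(S)\le\min\Big\{w(S)\Big(\frac1{2\sigma(S)}-1\Big),\ \frac12-w(S)\Big\}\le\min\Big\{w(S')\Big(\frac1{2\sigma(S)}-1\Big),\ 1-w(S')\Big\}.$$
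The last expression is nonnegative for every heavy $S$. Keeping $S'$ fixed, we sum over the critical outcomes and use (7):
$$\sum_{S\text{ critical}}\Pr[S]\,\Delta(S)\le\min\Big\{w(S')\,\frac{\alpha-\zeta}{2},\ (1-w(S'))\,\zeta\Big\}.\tag{8}$$

For the light outcome we have $1/\sigma(S')=1+\zeta/\alpha$, and so
$$-\Delta(S')\ge\min\Big\{w(S')\,\frac{\alpha-\zeta}{2\alpha},\ (1-w(S'))\,\frac\zeta\alpha\Big\}.$$
Hence the left-hand side of (8) is at most $-\alpha\Delta(S')$, for every light $S'$. Averaging over the light outcomes with weights $\Pr[S']/\alpha$ gives $\mathbb E\Delta\le0$. □

## 5. The rounding procedure

We start with a standard fact about basic solutions.

**Lemma 3.** *Given random vectors in $\mathbb Q^K_{\ge0}$ with explicitly listed outcomes, one can select in polynomial time an outcome for all but at most $K$ of them, so that the selected outcomes sum to at most the sum of all expectations.*

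*Proof.* Regard the probabilities as nonnegative variables. Impose one equation for each random vector, and $K$ inequalities for the sum of the expectations. In a basic feasible solution, at most $K$ vectors have more than one positive variable. □

Now let $\bar x\ge0$ satisfy (1), and discard the modes with $\bar x_e=0$. Suppose each mode has a *size* $b_e\ge0$ and a *cost* $c_e\in\mathbb Q^K_{\ge0}$. Put
$$\ell_i=\sum_{e\in E_i}b_e\bar x_e,\qquad b_i=\max_{e\in E_i}b_e,\qquad \bar c=\sum_ec_e\bar x_e .$$
Each machine has a nonnegative, polynomial time computable function $F_i$ on the subsets of $E_i$, with $K$ components. We assume that
$$\mathbb E\,F_i(S)\le\mathbb E\,c(S)\qquad\text{for every steady }S\subseteq E_i\text{ with }\mathbb E\,b(S)\le\ell_i .\tag{9}$$

For linear $F_i$, part (a) of the next lemma is Lemma 4 of [7]. Part (b) is needed only in Section 8.

**Lemma 4.** *Assume (9).*

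*(a) If $K=1$, one can find in polynomial time an assignment with $b(S_i)\le\ell_i+b_i$ for all $i$, and $\sum_iF_i(S_i)\le\bar c$.*

*(b) For all $K$, $\Gamma$ and $\eta>0$ there is a $\beta>0$ with the following property. Suppose that $\|\bar c\|_1\le\Gamma$, and that $\|F_i(S)\|_1\le\beta$ whenever $b(S)\le\ell_i+(1+\eta)b_i$. Then one can find in polynomial time an assignment with $b(S_i)\le\ell_i+(1+\eta)b_i$ for all $i$, such that $\sum_iF_i(S_i)$ exceeds $\bar c$ by at most $\eta$ in each component.*

*Proof.* For a current solution $x$, the fractional modes are the edges of a bipartite multigraph on jobs and machines. Variables that have become 0 or 1 stay fixed.

Initially all machines are *open*. An open machine is subject to $\sum_{e\in E_i}b_ex_e\le\ell_i$, and it is charged $\sum_{e\in E_i}c_ex_e$. We *close* a machine when its degree is at most 1. Let $B$ be its modes of value 1 at that moment, and $e$ its fractional mode. From then on the machine has no size constraint, and it is charged
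$$(1-x_e)F_i(B)+x_eF_i(B\cup\{e\}),$$
or $F_i(B)$ if there is no such $e$. By (9), closing a machine does not increase its charge. Either of its final sets has size at most $\ell_i+b_i$.

The total charge $\Psi(x)$ is affine in $x$. In case (a) we compute a vertex of the current polytope that minimizes $\Psi$. In case (b) we add the $K$ constraints $\Psi(x)\le\bar c$ and compute any vertex. We then fix the integral variables and close machines. This is repeated until no further machine is closed. Throughout, $\Psi(x)\le\bar c$.

At the end, all fractional jobs and all open machines have degree at least 2. Let $\nu$ be their number, and let $K'=0$ in case (a) and $K'=K$ in case (b). Since $x$ is a vertex, there are at most $\nu+K'$ edges. Counting degrees gives
$$\sum_{v:\ \deg v\ge2}(\deg v-2)+|\{v:\deg v=1\}|\le2K'.\tag{10}$$

A component that is a cycle, or a path ending in two machines, can be rounded as follows. Color its edges alternately red and blue, and draw $\theta$ uniformly from $[0,1)$. Select a red edge if $\theta<x_e$, and a blue edge if $\theta\ge1-x_e$. Each job receives exactly one mode, and each edge is selected with probability $x_e$. At a machine of degree 2, the events "both edges" and "neither edge" cannot both have positive probability. Its random set is therefore steady. So for every machine of the component, the expectation of $F_i$ is at most its charge, and every outcome has size at most $\ell_i+b_i$. The component has only polynomially many outcomes.

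In case (a), (10) shows that all nontrivial components are cycles. Taking the cheapest outcome of each cycle proves (a).

For (b), call a machine of degree 2 *loose* if its two fractional values sum to at least $1-\eta$. Even with both modes, its size is at most $\ell_i+(1+\eta)b_i$. We may therefore *cut* it into two vertices of degree 1. Let $h=\lceil1/\eta\rceil$. Among $h$ consecutive machines of degree 2, joined by jobs of degree 2, one is loose, because their fractional values sum to at least $h-1$.

By (10), the vertices of degree at least 3 have total degree at most $6K$. From each of them, follow each edge until reaching a loose machine, which we cut, or a vertex of degree other than 2. Afterwards, the components that contain a vertex of degree at least 3 involve at most $6K(h+2)$ machines in total. We round these components by part (a) with zero costs, which respects the size bounds.

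The other components are paths and cycles. Give each uncut machine on them the weight $\mathbb E\|F_i\|_1\le\beta$. The weights sum to at most $\Gamma$. Traverse each component, and cut the next loose machine whenever the weight collected since the last cut reaches $\sqrt\beta$. This makes at most $\Gamma/\sqrt\beta$ cuts. Each resulting component has weight at most $2\sqrt\beta+2(h+1)\beta$.

Apply Lemma 3 to these components, where the vector of a component is the sum of $F_i$ over its uncut machines. For each of the at most $K$ remaining components, take an outcome of least norm. Each machine that was cut, or rounded by part (a), contributes at most $\beta$. The excess over $\bar c$ is thus at most
$$K\big(2\sqrt\beta+2(h+1)\beta\big)+\Gamma\sqrt\beta+6K(h+2)\beta ,$$
which is at most $\eta$ for small $\beta$. □

## 6. An LP-based algorithm for small resource requirements

We use the following variant of Graham's list scheduling [6].

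**Lemma 5.** *Consider an assignment with loads at most $P$ and total work at most $rT$, where $r,T\ge0$. One can find a schedule of length at most $P+T$ in which, at any time, all but one of the jobs in process together use at most $r$ units.*

*Proof.* Start jobs on idle machines, one at a time, whenever the current usage is at most $r$. The jobs in process other than the most recently started one then use at most $r$ units. A machine waits only while the usage exceeds $r$, which happens for a total time of at most $T$. □

Call a mode *wide* if $s_e>\varepsilon^4k$. The next lemma turns demands into an actual schedule.

**Lemma 6.** *Consider an assignment in which every machine has $p(S_i)<2$, and has wide modes of total length at most $\varepsilon^6$. In time polynomial in the input size and $1/\varepsilon$, one can find a schedule of length at most $2+6\varepsilon$ in which, at any time, all but one of the jobs in process together use at most*
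$$(1+3\varepsilon)\sum_i\Phi(S_i)+4\varepsilon k .$$

*Proof.* Divide the time axis into *windows* of length $\varepsilon$, and these into *slots* of length $\varepsilon^3$. Put $H=1+2\varepsilon$.

Consider one machine. Let $\sigma$ attain its demand, and round it up to a multiple $\sigma'$ of $\varepsilon$. Then $\varepsilon\le\sigma'\le1$. Order the jobs by non-increasing amounts. The *head* is the longest prefix of load at most $\varepsilon^2$, and the other jobs form the *tail*. All wide modes are in the head.

Draw $U$ uniformly from the multiples of $\varepsilon^3$ in $[0,\sigma')$. Process the tail from time $U$ on, and allot the head to the window preceding the one that contains $U$. With probability $1/2$, reflect both by $t\mapsto2H-t$. All tails lie in $[0,2H]$, and all allotted windows lie in $[-\varepsilon,2H+\varepsilon]$. The windows used with and without reflection are distinct. So the head is allotted to a given window with probability at most $\varepsilon/(2\sigma')$.

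Take a layer of length $w$, of which $u\le\varepsilon^2$ lies in the head. Round $w-u$ up to a multiple $v$ of $\varepsilon^3$, and reserve one resource unit during $[U,U+v)$, or during its reflection. These reservations cover the usage of the tail. Let $q$ be the largest probability with which the layer reserves a given slot. We claim that
$$q+\frac u{2\sigma'}\le(1+\varepsilon)\,g(\sigma,w).\tag{11}$$

If $v=0$, the left-hand side is $w/(2\sigma')\le\min\{w/(2\sigma),1/2\}\le g(\sigma,w)$. Otherwise the layer contains the head and the first job of the tail, so $w>\varepsilon^2$. Then
$$u+v\le w+\varepsilon^3\le(1+\varepsilon)w\qquad\text{and}\qquad\sigma'+u+v-H\le\sigma+w-1 .$$
If $w\ge\sigma$, then $g(\sigma,w)\ge1/2$. In this case Lemma 1 gives $q\le g(\sigma,w)$, and $u/(2\sigma')\le\varepsilon/2\le\varepsilon g(\sigma,w)$. If $w<\sigma$, Lemma 1 bounds the left-hand side of (11) by
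$$\max\Big\{\frac{u+v}{2\sigma'},\ \frac{\sigma'+u+v-H}{\sigma'}\Big\}\le\max\Big\{\frac{(1+\varepsilon)w}{2\sigma},\ \frac{\sigma+w-1}{\sigma}\Big\}\le(1+\varepsilon)\,g(\sigma,w).$$
This proves (11).

Let $Q$ and $R$ be the sums of $q$ and of $u/(2\sigma')$ over all machines and layers. Then $Q+R\le(1+\varepsilon)\sum_i\Phi(S_i)$. The expected reservation in a slot is at most $Q$. The expected work allotted to a window is at most $\varepsilon R$.

At most $3\varepsilon^{-3}$ slots and windows are involved. Apply Lemma 3 with one component for each of them, and choose arbitrary outcomes for the remaining machines. A single machine reserves at most $\varepsilon^4k$ units, and its head has work at most $2\varepsilon^6k$. Hence the tails use at most $Q+3\varepsilon k$ units at any time, and each window is allotted work at most $\varepsilon R+6\varepsilon^3k$.

Schedule the heads within their windows by Lemma 5, with $P=\varepsilon^2$, $T=\varepsilon-\varepsilon^2$ and $r=(R+6\varepsilon^2k)/(1-\varepsilon)$. Apart from one job, the usage is at most
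$$\frac{Q+R}{1-\varepsilon}+3\varepsilon k+\frac{6\varepsilon^2k}{1-\varepsilon}\le(1+3\varepsilon)\sum_i\Phi(S_i)+4\varepsilon k .\qquad\square$$

**Theorem 1.** *(a) For every instance, one can compute in polynomial time an assignment with random starting times, such that the makespan is always at most $2C^*$ and the expected usage at every time is at most $k$.*

*(b) If $s_{\max}\le\varepsilon^4k$, one can compute a feasible schedule of length at most $(2+O(\varepsilon))C^*$, deterministically and in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Scale time so that $C^*\le1$, and let $\bar x$ solve (1)–(4). Take $b_e=p_e$, $c_e=s_ep_e$ and $F_i=\Phi$. Lemma 2 verifies (9). By Lemma 4(a) we obtain an assignment with $\sum_i\Phi(S_i)\le kC^*$, and in particular with all loads below 2.

For (a), scale to $C^*=1$ and run SHIFT-AND-REFLECT on each machine. For (b), scale to $C^*=1-8\varepsilon$ and apply Lemma 6. Apart from one job, the usage is at most
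$$(1+3\varepsilon)(1-8\varepsilon)k+4\varepsilon k\le(1-\varepsilon)k .\tag{12}$$
That job uses at most $\varepsilon^4k$ units, so the schedule is feasible. Its length is at most $C^*(2+6\varepsilon)/(1-8\varepsilon)$. □

## 7. An algorithm for arbitrary instances, feasible up to two jobs

Only constantly many machines can spend a noticeable time on wide modes. We identify these machines by enumeration, and make sure that the rounding does not overload them.

**Theorem 2.** *For fixed $\varepsilon>0$ and every instance, one can compute in polynomial time a schedule of length at most $(2+\varepsilon)C^{\mathrm{IP}}$ in which, at any time, all but two of the jobs in process together use at most $k$ units.*

*Proof.* Suppose that (1)–(4) has an integral solution $x^\circ$ for the target $C$. Scale time so that $C=1-8\varepsilon$. By (3), the wide modes of $x^\circ$ have total length at most $\varepsilon^{-4}$. Call a machine *special* if its wide modes in $x^\circ$ have total length more than $\varepsilon^7/2$, and *ordinary* otherwise. There are at most $2\varepsilon^{-11}$ special machines.

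We guess the special machines, together with the modes of length more than $\varepsilon$ that $x^\circ$ selects on them. There are polynomially many guesses. The guessed modes are fixed. On special machines we allow the other jobs only modes of length at most $\varepsilon$.

Let $b_e=2\varepsilon^{-6}p_e$ for wide modes of ordinary machines, and $b_e=p_e$ otherwise. Delete the modes with $b_e>1$. We look for a solution of (1) such that

- each ordinary machine has total size at most 1,
- each special machine has load at most $1-8\varepsilon$, and
- the total work is at most $(1-8\varepsilon)k$,

where the fixed modes are counted. For the correct guess, $x^\circ$ is such a solution.

Round the jobs that are not fixed by Lemma 4(a), with $c_e=s_ep_e$. Use $F_i=\Phi$ on ordinary machines and $F_i=W$ on special ones. Since $p_e\le b_e$, Lemma 2 again verifies (9). In the resulting assignment, every ordinary machine has size at most 2, so its wide modes have total length at most $\varepsilon^6$. Every special machine has load at most 1. Moreover, with the fixed modes included in $S_i$,
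$$\sum_{i\text{ ordinary}}\Phi(S_i)+\sum_{i\text{ special}}W(S_i)\le(1-8\varepsilon)k .\tag{13}$$

Schedule the ordinary machines by Lemma 6. At the same time, schedule the special machines by Lemma 5, with $P=T=1$ and $r$ equal to their total work. The makespan is at most $2+6\varepsilon$. By (12) and (13), the usage is at most $(1-\varepsilon)k$, apart from one job in each of the two schedules.

This construction works for any guess whose linear program is feasible, and such a guess exists for every $C\ge C^{\mathrm{IP}}$. Binary search therefore finds a successful target $C\le C^{\mathrm{IP}}$. □

**Corollary 1.** *For instances with $s_{\max}\le k/3$, there is an approximation algorithm with performance guarantee $(2+\varepsilon)\,k/(k-2s_{\max})$.*

*Proof.* Let $k'=k-2s_{\max}\ge s_{\max}$. An integral solution of (1)–(4) for $k$ and $C$ is also one for $k'$ and $Ck/k'$. Apply the algorithm with these values. □

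## 8. A (2+ε)-approximation algorithm for $s_0$-monotone instances

**Theorem 3.** *For fixed $\varepsilon>0$ and fixed $s_0$, there is a deterministic polynomial time $(2+\varepsilon)$-approximation algorithm for $s_0$-monotone instances of unrelated parallel machine scheduling with resource dependent processing times.*

The theorem follows from the next two lemmas. The first treats large $k$, and the second treats the constantly many remaining values of $k$.

**Lemma 7.** *For fixed $\varepsilon$ and $s_0$-monotone instances with $k\ge4s_0\varepsilon^{-12}$, one can compute in polynomial time a feasible schedule of length at most $(2+O(\varepsilon))C^{\mathrm{OPT}}$.*

*Proof.* We make two changes in the proof of Theorem 2.

First, let $\bar s=\lfloor\varepsilon^4k\rfloor\ge\max\{s_0,\varepsilon^4k/2\}$. In $x^\circ$, lower the amount of every wide mode on an ordinary machine to $\bar s$. By monotonicity, its work does not increase, and its length grows by a factor of at most $2\varepsilon^{-4}$. The load of an ordinary machine thus grows by at most $\varepsilon^3$. Hence the linear program remains feasible when we forbid wide modes on ordinary machines. The exceptional job of Lemma 6 then uses at most $\varepsilon^4k$ units.

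Second, we do not use Lemma 5 for the special machines. Instead, special machine $i$ receives $r_i=\max\{s_0,\lceil W(S_i)\rceil\}$ units for the whole schedule, and all larger amounts on it are lowered to $r_i$. By monotonicity, the affected jobs take a total time of at most $W(S_i)/r_i\le1$. So the machine completes by time 2.

The sum of the $r_i$ exceeds the total work of the special machines by at most $2\varepsilon^{-11}s_0\le\varepsilon k/2$. By (12) and (13), the usage is at most $(1-\varepsilon)k+\varepsilon k/2+\varepsilon^4k\le k$. □

For small $k$ we cannot afford to waste a single unit. On the other hand, no assumption on the work is needed.

**Lemma 8.** *For fixed $k$ and $\varepsilon$ and every instance, one can compute in polynomial time a feasible schedule of length at most $(2+O(\varepsilon))C^{\mathrm{OPT}}$.*

*Proof.* By binary search, it suffices to succeed for every target $C\ge C^{\mathrm{OPT}}$. Scale time so that $C=1-\varepsilon$, and let $N=1/\varepsilon$. We use a constant $\delta\le\varepsilon$ that is sufficiently small in terms of $\varepsilon$ and $k$, and a constant $\mu$ that is sufficiently small in terms of $\varepsilon$, $k$ and $\delta$.

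*Enumeration.* Call a mode *active* if its amount is positive, and fix an optimal schedule. A machine is now *special* if its active modes in this schedule have total length more than $\delta$, and *ordinary* otherwise. There are at most $k/\delta$ special machines. A job is *long* if it runs on a special machine for more than $\mu$ time.

We guess the special machines and the constantly many long jobs with their modes. We find a shortest feasible schedule for the long jobs alone, by trying all orders of their starting times and starting each job as early as possible. The guess is discarded if this schedule is longer than 1.

*The linear program.* A *pattern* $\pi$ specifies, for each special machine, either "idle" or an amount in $\{0,\dots,k\}$. It also specifies, for each $s=1,\dots,k$, a number $n_s(\pi)$ of jobs with amount $s$ on ordinary machines. Its total amount must be at most $k$. The set $\Pi$ of patterns has constant size.

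Replace each special machine $i$ by machines $(i,0),\dots,(i,k)$. Machine $(i,s)$ keeps the modes of $i$ with amount $s$ and length at most $\mu$. Let $b_e=(\varepsilon/\delta)p_e$ for active modes of ordinary machines, and $b_e=p_e$ otherwise. Delete the modes with $b_e>1$.

For the jobs that are not long, we look for a solution of (1) and durations $t_\pi\ge0$ with $\sum_\pi t_\pi\le1$, such that

- each ordinary machine has total size at most 1,
- the load of $(i,s)$ is at most the total duration of the patterns that give amount $s$ to $i$, and
- for each $s\ge1$, the modes with amount $s$ on ordinary machines have total length at most $B_s:=\sum_\pi n_s(\pi)t_\pi$.

For the correct guess, the optimal schedule provides a solution. Note that $\sum_sB_s\le k$.

*Rounding.* For a set $S$ on an ordinary machine, let $\lambda_s(S)$ be the total length of its modes with amount $s$. For $s=1,\dots,k$ and $h=0,\dots,N-1$, define
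$$F_i^{s,h}(S)=\begin{cases}\lambda_s(S)&\text{if }h=0\text{ or }\lambda_0(S)>1+h\varepsilon,\\0&\text{otherwise.}\end{cases}$$
An active mode $e$ of an ordinary machine has cost $(1-h\varepsilon)p_e$ in component $(s_e,h)$. All other costs are zero, as are the functions $F$ of the machines $(i,s)$.

To verify (9), let $S$ be steady with $\mathbb E\,b(S)\le1$, and let $e$ be an active mode that occurs in some outcome. It suffices to show that
$$\Pr[\lambda_0(S)>1+z\mid e\in S]\le1-z\qquad\text{for }0<z<1 .\tag{14}$$
If an outcome $S'$ contains $e$ and an outcome $S''$ does not, then $S'\setminus S''=\{e\}$, so $\lambda_0(S')\le\lambda_0(S'')$. Therefore $\mathbb E[\lambda_0(S)\mid e\in S]\le\mathbb E\lambda_0(S)\le1$. If some outcome has $\lambda_0>1+z$, then by steadiness all outcomes have $\lambda_0>z$. Markov's inequality for $\lambda_0(S)-z$ now gives (14).

On an ordinary machine, the active modes of a set of size at most 3 have total length at most $\delta'=3\delta/\varepsilon$. For such a set $\|F_i(S)\|_1\le N\delta'$. So for small $\delta$, Lemma 4(b) applies with $K=\Gamma=kN$ and $\eta=\varepsilon/k$. In the resulting assignment, each ordinary machine has $\lambda_0(S_i)\le2+\varepsilon$, and its active modes have total length at most $\delta'$. Each machine $(i,s)$ exceeds its bound by at most $2\mu$. Finally,
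$$\sum_iF_i^{s,h}(S_i)\le(1-h\varepsilon)B_s+\varepsilon/k\qquad\text{for all }s,h.\tag{15}$$

*Scheduling.* The long jobs run in $[0,1]$. Each ordinary machine processes its jobs of amount 0 from time 0 on, without idle time. The other jobs are processed in rounds $h=1,\dots,N$. Round $h$ starts at time $1+(h+1)\varepsilon$ and has length $\varepsilon$. An ordinary machine is *available* in round $h$ if $\lambda_0(S_i)\le1+h\varepsilon$ or $h=N$. It has then completed its jobs of amount 0.

In every round, each pattern $\pi$ gets an interval of length $\varepsilon t_\pi$. If $\pi$ gives amount $s$ to special machine $i$, we fill this interval with jobs of $(i,s)$ as long as one fits. After the last round, the unprocessed jobs of $(i,s)$ have total length at most $(N|\Pi|+2)\mu$. For small $\mu$, this sums to at most $\varepsilon$ over all $(i,s)$.

Patterns with the same numbers $n_1,\dots,n_k$ are placed consecutively. They form at most $(k+1)^k$ *blocks* per round. A block offers $n_s$ *lanes* for amount $s$. Whenever such a lane is idle, we start in it a job of amount $s$ from an available idle ordinary machine, provided that there is one that would complete within the block. The usage never exceeds the total amount of the current pattern.

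Fix $s\ge1$. Call a round *exhausting* if some lane for $s$ stays idle at a time more than $\delta'$ before the end of its block. At that time, all unstarted jobs of amount $s$ on available machines belong to machines that are processing an active job. There are at most $k$ such machines, so these jobs have total length at most $k\delta'$. A round that is not exhausting processes jobs of amount $s$ of total length at least $\varepsilon B_s-k(k+1)^k\delta'$.

Let $h$ be the last exhausting round, with $h=0$ if there is none. By (15), the length that remains after round $h$ is at most $k\delta'+(1-h\varepsilon)B_s+\varepsilon/k$. This also holds for $h=N$, when all machines are available. After the $N-h$ later rounds, at most
$$\varepsilon/k+k\delta'+Nk(k+1)^k\delta'$$
remains. For small $\delta$, this sums to at most $2\varepsilon$ over all $s$.

The rounds end at time $2+2\varepsilon$. We then process all remaining jobs one at a time. The schedule is feasible and has length at most $2+5\varepsilon$. □

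## 9. Lower bounds

*Lower bound on approximation.* Almost-ETH states that, for every $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $2^{O(n^{1-\delta})}$. Under this hypothesis, $R||C_{\max}$ has no polynomial time $(2-\varepsilon)$-approximation algorithm for any constant $\varepsilon>0$ [3, Theorem 1]. Its instances are those with $s_{\max}=0$, and they are 1-monotone. Together with Theorem 3, this gives the following.

**Corollary 2.** *Under Almost-ETH, the infimum of the ratios achievable in polynomial time is exactly 2 for $s_0$-monotone instances, for each fixed $s_0$. The same holds for instances with any fixed bound on $s_{\max}$.*

*Lower bounds for the linear program.* The first example is a variant of one in [7]. It shows that the resource alone causes a gap of 2 in the setting of Theorem 1(b).

**Example 1.** There are $k+1$ jobs, each with its own machine. A job takes time $2k$ without the resource, and time $k$ with at least one unit. Then $s_{\max}=1$ and $C^*\le k+1$. In a schedule shorter than $2k$, all jobs would use the resource at its midpoint. Hence $C^{\mathrm{OPT}}=2k$. □

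The second example shows that Theorem 1(b) does not extend to all instances.

**Example 2.** Let $k=r^2$, and take machines $0,1,\dots,r$. Job 0 takes time $r$ on machine 0 with $k$ units. Job $i$, for $1\le i\le r$, takes time $r-1$ on machine $i$ with at least one unit. One further job takes time $r$ on any of the machines $1,\dots,r$ with at least one unit. All other processing times are $3r$.

Spreading the last job evenly shows that $C^*\le r+1$. In a feasible schedule shorter than $3r$, one of the machines $1,\dots,r$ uses the resource for $2r-1$ time units, and job 0 cannot run during that time. Hence $C^{\mathrm{OPT}}\ge3r-1$, and the gap approaches 3. □

Finally, the usual guarantees of LP rounding, namely loads at most $C+p_{\max}$ and total work at most $kC$, do not suffice for the factor 2. This is why we round with respect to the demand $\Phi$.

**Example 3.** Assign to each of $kC$ machines two jobs of length $C-1$ and amount 0, and one job of length 1 and amount 1. Both guarantees hold. In a schedule of length $Z$, each unit job lies before, between or after the other two jobs of its machine. So all unit jobs lie in three fixed intervals, each of length $Z-2C+2$. Feasibility requires $3k(Z-2C+2)\ge kC$, that is, $Z\ge7C/3-2$. □

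## 10. Concluding remarks

For $s_0$-monotone instances with fixed $s_0$, a renewable resource does not raise the approximation threshold of unrelated machine scheduling, under Almost-ETH. For small resource requirements, the single aggregate constraint of [7] already leads to the optimal factor. The algorithms of Sections 7 and 8 rely on enumeration, and the exponents of their running times grow quickly as $\varepsilon$ decreases.

It remains open whether a feasible schedule of length $(2+\varepsilon)C^{\mathrm{OPT}}$ can be found for all instances. By Theorem 2, any stronger inapproximability result must break down as soon as two jobs at a time are exempt from the resource bound. By Example 2, a positive answer needs a stronger lower bound than $C^*$. The difficult instances appear to be those that mix many jobs with small requirements and jobs that need almost the whole resource.
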